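# Escape Times and Long-Run Behavior of Adversarial Diffusion Learning with Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how long adversarial training over a graph remains at a local minimizer, and which minimizers it favors, as the step-size $\mu$ vanishes. For smooth nonconvex losses, bounded data, confined iterates and asymptotically exact attacks, we prove a large deviation principle with an explicit rate. Worst-case perturbations may be non-unique and the risk may be non-differentiable. We then obtain the exact exponents of the mean escape times and of the long-run distribution. This step assumes finitely many rectifiably connected critical components, a noise-or-curvature condition near them, and finite transition costs. For every batch size, the exponents are the same for diffusion, consensus and centralized training, over all graphs that share a Perron vector and mix in $o(1/\mu)$ steps. An example shows that this equivalence fails for single-step attacks.

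## 1. Introduction

A classifier can often be fooled by a slight change to its input [1], and the standard defense is to train it on worst-case perturbations [2]. Cao, Rizk, Vlaski and Sayed [3] combined this defense with diffusion learning [4]. They obtained an $O(\mu)$ mean-square error for strongly convex losses, and their later work [5] established approximate stationarity for nonconvex losses. In the nonconvex case, however, robustness depends on which local minimizer the network settles in. Cao, Yuan and Sayed [6] therefore asked whether decentralized training escapes local minimizers faster than centralized training. They measured escape by the expected excess risk near a minimizer, assumed that worst-case perturbations are unique, and left the non-unique case open. In this work we analyze the escape times themselves, without uniqueness.

The natural tool is the theory of Freidlin and Wentzell [7]. The closest results are those of Azizian, Iutzeler, Malick and Mertikopoulos [8, 9], who determined the long-run distribution and global convergence time of single-agent stochastic gradient descent. They allow unbounded iterates, which we do not, but they require a twice differentiable objective and a positive definite noise covariance. Over networks, steady-state exponents that depend only on the Perron vector are known for linear recursions [10]. For nonsmooth losses, available results include qualitative concentration on critical points [11] and worst-case failure exponents for convex problems [12].

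The obstacle in adversarial training is that the gradients are only affine Lipschitz [3]. The law of an update can jump wherever two perturbations tie, so agents that are $O(\mu)$ apart can have gradients whose difference does not vanish with $\mu$. For processes with such discontinuous statistics, a general large deviation upper bound is known [13], while explicit matching bounds rely on special geometry, such as a flat interface [14, Ch. 7]. Results for multivalued stochastic equations [15] do not apply either, because there the discontinuous term is deterministic. We place no restriction on the geometry of the ties. Instead, we show that the network trajectory is, up to a vanishing error, a continuous function of the running histogram of its data.

The analysis yields a large deviation principle for trajectories (Theorem 1). Under the additional Assumptions 4 and 5 and finite transition costs, it also yields the exponents of the mean escape and global convergence times (Theorem 2) and of the long-run distribution (Theorem 3). To our knowledge, these results are new even for a single agent. They answer the question of [6] at the leading exponential order: when attacks are asymptotically exact and the graph mixes in $o(1/\mu)$ steps, decentralization changes neither the escape exponents nor the exponential weights of the minimizers.

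## 2. Problem Setting

Each of $K$ agents observes samples $\boldsymbol\xi_k=(\boldsymbol x_k,\boldsymbol y_k)$ from a law $P_k$ on a compact set $\Xi_k$. Samples are independent over time and across agents. Agent $k$ is attacked by perturbations from a nonempty compact set $\mathcal D_k$, for example an $\ell_p$ ball of any radius. For $w\in\mathbb R^M$, the adversarial loss and the aggregate risk are

$$
f_k(w;\xi_k)=\max_{\delta\in\mathcal D_k}Q_k(w;x_k+\delta,y_k),\qquad J(w)=\sum_{k=1}^K\pi_k\,\mathbb E f_k(w;\boldsymbol\xi_k),\tag{1}
$$

where the weights $\pi_k>0$ sum to one. Let $\mathcal D_k^\star(w;\xi_k)$ be the set of maximizers in (1). By Danskin's theorem, the derivative of $f_k$ in the direction $p$ is

$$
f_k'(w;p;\xi_k)=\max_{\delta\in\mathcal D_k^\star(w;\xi_k)}p^{\sf T}\nabla_wQ_k(w;x_k+\delta,y_k).\tag{2}
$$

All agents start from a common point $w_0$. At iteration $n$, agent $k$ draws $B$ samples, attacks each one to within a tolerance $\eta\ge0$, and performs a diffusion update:

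$$
Q_k(\boldsymbol w_{k,n-1};\boldsymbol x^b_{k,n}+\boldsymbol\delta^b_{k,n},\boldsymbol y^b_{k,n})\ge f_k(\boldsymbol w_{k,n-1};\boldsymbol\xi^b_{k,n})-\eta,\qquad \boldsymbol\delta^b_{k,n}\in\mathcal D_k,\tag{3a}
$$

$$
\boldsymbol g_{k,n}=\frac1B\sum_{b=1}^B\nabla_wQ_k(\boldsymbol w_{k,n-1};\boldsymbol x^b_{k,n}+\boldsymbol\delta^b_{k,n},\boldsymbol y^b_{k,n}),\tag{3b}
$$

$$
\boldsymbol w_{k,n}=\sum_\ell a_{\ell k}\,(\boldsymbol w_{\ell,n-1}-\mu\boldsymbol g_{\ell,n}).\tag{3c}
$$

The perturbations may be chosen by any measurable rule that does not use future samples. The algorithm of [3] is the case $B=1$, $\eta=0$. *Centralized* training is the case $a_{\ell k}=\pi_\ell$. *Consensus* training replaces (3c) by $\boldsymbol w_{k,n}=\sum_\ell a_{\ell k}\boldsymbol w_{\ell,n-1}-\mu\boldsymbol g_{k,n}$. All results below apply to the three strategies.

Escapes are caused by unrepresentative stretches of data, so we also need reweighted risks. Let $\Xi=\prod_k\Xi_k$ and $P=\bigotimes_kP_k$, and write $\theta[u]=\int u\,d\theta$. For a probability measure $\theta$ on $\Xi$, define

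$$
F(w;\xi)=\sum_k\pi_kf_k(w;\xi_k),\qquad J^\theta(w)=\theta[F(w;\cdot)].\tag{4}
$$

In particular, $J^P=J$.

## 3. Convergence Analysis

The first three assumptions are in force throughout.

**Assumption 1. (Strongly-connected graph)** The matrix $A=[a_{\ell k}]$ is left-stochastic and primitive, and $A\pi=\pi$. For consensus, the self-weights satisfy $a_{kk}\ge a_0$ for a fixed $a_0>0$. □

We measure the mixing time of the graph by

$$
t_A=\sum_{j\ge0}\max_k\sum_\ell\big|[A^j]_{\ell k}-\pi_\ell\big|<\infty.\tag{5}
$$

**Assumption 2. (Smooth losses)** The functions $Q_k$ and $\nabla_wQ_k$ are continuous. Moreover, $\nabla_wQ_k(w;x+\delta,y)$ is Lipschitz in $w$ on bounded sets, uniformly over $(x,y)\in\Xi_k$ and $\delta\in\mathcal D_k$. □

**Assumption 3. (Confinement)** There is $R>0$ such that $\|w_0\|\le R$ and $w^{\sf T}\nabla_wQ_k(w;x+\delta,y)>0$ whenever $\|w\|=R$, $(x,y)\in\Xi_k$ and $\delta\in\mathcal D_k$. □

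Confinement can always be enforced by a penalty that vanishes on a smaller ball.

Let $\mathcal W$ and $\mathcal W'$ be the closed balls of radii $R$ and $R+1$. On $\mathcal W'$, let $G$ bound the gradients and let $L$ be their Lipschitz constant. Every $J^\theta+\frac L2\|\cdot\|^2$ is convex there. For $w\in\mathcal W$, the subdifferential $\partial J^\theta(w)$ therefore consists of the vectors $g$ such that

$$
g^{\sf T}(z-w)\le J^\theta(z)-J^\theta(w)+\tfrac L2\|z-w\|^2\quad\text{for all }z\in\mathcal W'.\tag{6}
$$

Its support function is $p\mapsto\theta[F'(w;p;\cdot)]$. With the weak topology on $\theta$, the triples $(w,g,\theta)$ that satisfy (6) form a compact set.

The next two assumptions are not needed for Theorem 1.

**Assumption 4. (Critical set)** The set $\mathcal C=\{w\in\mathcal W:0\in\partial J(w)\}$ is a disjoint union of compact components $\mathcal C_1,\dots,\mathcal C_m$. Any two points of a component are joined by a Lipschitz curve inside it. □

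We call a component *minimizing* if all its points are local minimizers of $J$. To state the last assumption, define the curvature of a sample between two points as

$$
\kappa(w,z;\xi)=\min\{(g-g')^{\sf T}(w-z):g\in\partial F(w;\xi),\ g'\in\partial F(z;\xi)\}\ \ge\ -L\|w-z\|^2 .
$$

**Assumption 5. (Noise or curvature)** There are $\alpha,\nu,r_0>0$ such that, for all $w,z\in\mathcal W$ with $\operatorname{dist}(z,\mathcal C)\le r_0$ and $\|w-z\|\le r_0$,

$$
\mathbb E\min\{\kappa(w,z;\boldsymbol\xi),\,\alpha\|w-z\|^2\}+\alpha\operatorname{Var}\big(F(w;\boldsymbol\xi)-F(z;\boldsymbol\xi)\big)\ge\nu\|w-z\|^2.\tag{7}
$$

□

Condition (7) requires noise only where curvature is missing. It holds in each of the following cases:

- The losses are strongly convex, as in [3].
- The variance in (7) is at least $c\|w-z\|^2$ for some $c>0$, however small.
- Near $\mathcal C$, the function $F$ has a Hessian that is continuous in $(w,\xi)$, and at each critical point $\nabla^2J$ is positive definite on the null space of the gradient noise covariance.

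Assumptions 4 and 5 can also be enforced together. Add $\boldsymbol b^{\sf T}w$ to the loss of one agent, where $\boldsymbol b$ is drawn independently with each sample, uniformly from an arbitrarily small ball near the origin. The second case above then applies, and $\mathcal C$ is finite for almost every center of the ball. To see the latter, note from (6) that, on the graph of $\partial J$ over $\mathcal W$, both $w$ and $g$ are Lipschitz functions of $g+(L+1)w$. By the area formula, almost every $g$ is attained at finitely many $w$.

All limits below are taken along an arbitrary sequence of algorithms for which

$$
\mu\to0,\qquad\mu t_A\to0,\qquad\eta\to0.\tag{8}
$$

The problem (1) is fixed along the sequence, while the graph, the attack rule and the batch size may vary. We set

$$
\beta=B/\mu .
$$

Thus the results cover $B=1$ as well as the large batches considered in [6]. The letter $C$ denotes constants that do not change along the sequence.

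Fix a horizon $T$. A *control* is a measurable family $\theta=(\theta_t)_{t\in[0,T]}$ of probability measures on $\Xi$. Viewed as measures $dt\,\theta_t(d\xi)$, controls form a compact metric space under weak convergence. The cost of a control is

$$
S(\theta)=\int_0^T\mathrm{KL}(\theta_t\|P)\,dt .
$$

The data define a random control $\boldsymbol\Theta$: for $t\in[(n-1)\mu,n\mu)$, let $\boldsymbol\Theta_t$ be the empirical distribution of the $B$ tuples $(\boldsymbol\xi^b_{1,n},\dots,\boldsymbol\xi^b_{K,n})$. Let $\boldsymbol w_{c,n}=\sum_k\pi_k\boldsymbol w_{k,n}$ be the network centroid, and let $\boldsymbol X$ be the piecewise linear path with $\boldsymbol X(n\mu)=\boldsymbol w_{c,n}$.

We first describe the dynamics in terms of loss values, which remain continuous at ties. This is the variational form of a gradient flow [16]. Proofs appear in the appendices.

**Lemma 1. (Pathwise inequality)** For small $\mu$, all iterates lie in $\mathcal W$ and $\|\boldsymbol w_{k,n}-\boldsymbol w_{c,n}\|\le\mu Gt_A$. Every realization $(\varphi,\theta)$ of $(\boldsymbol X,\boldsymbol\Theta)$ satisfies

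$$
\frac d{dt}\tfrac12\|\varphi(t)-z\|^2\le J^{\theta_t}(z)-J^{\theta_t}(\varphi(t))+\tfrac L2\|\varphi(t)-z\|^2+e\tag{9}
$$

for almost every $t$ and all $z\in\mathcal W'$. Here $e=\eta+C\mu(1+t_A)$, and $C$ depends only on $G,L,R$. □

**Lemma 2. (The histogram determines the path)** For every $w\in\mathcal W$ and every control $\theta$, the inclusion

$$
-\dot\varphi(t)\in\partial J^{\theta_t}(\varphi(t))\ \text{ a.e.},\qquad\varphi(0)=w,\tag{10}
$$

has a unique absolutely continuous solution $\Phi(w,\theta)$ in $\mathcal W$. The map $\Phi$ is continuous in the uniform norm. Moreover, there is a function $\omega_T(e)\to0$ as $e\to0$ such that every $G$-Lipschitz path in $\mathcal W$ satisfying (9) lies within $\omega_T(e)$ of $\Phi(\varphi(0),\theta)$. □

These lemmas hold for every data sequence, including exponentially unlikely ones. This allows us to transfer large deviations from the data to the network. Define

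$$
H(w,p)=\sum_{k=1}^K\ln\mathbb E\exp\Big(\pi_k\max_{\delta\in\mathcal D_k^\star(w;\boldsymbol\xi_k)}\big\{-p^{\sf T}\nabla_wQ_k(w;\boldsymbol x_k+\delta,\boldsymbol y_k)\big\}\Big),\tag{11}
$$

$$
I_T(\varphi)=\int_0^T\sup_p\big\{p^{\sf T}\dot\varphi(t)-H(\varphi(t),p)\big\}\,dt,\tag{12}
$$

with $I_T(\varphi)=\infty$ unless $\varphi$ is an absolutely continuous path in $\mathcal W$.

**Theorem 1. (Large deviations of the network trajectory)** Under Assumptions 1–3 and in the limit (8), every Borel set $\mathcal E$ of continuous paths on $[0,T]$ satisfies

$$
-\inf_{\operatorname{int}\mathcal E}I_T\le\liminf\frac1\beta\ln\mathbb P(\boldsymbol X\in\mathcal E)\le\limsup\frac1\beta\ln\mathbb P(\boldsymbol X\in\mathcal E)\le-\inf_{\operatorname{cl}\mathcal E}I_T,\tag{13}
$$

where the infima are over paths starting at $w_0$. The same holds for the interpolated path of each agent. Moreover,

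$$
I_T(\varphi)=\min\{S(\theta):\Phi(\varphi(0),\theta)=\varphi\}.\tag{14}
$$

□

The graph enters (11) only through $\pi$, and the rule that breaks ties does not enter at all. Each tie in (11) is resolved in favor of the direction $p$, whatever rule the agents actually use.

Escapes involve unbounded horizons, so we need estimates that are uniform in $T$.

**Lemma 3. (Cost of climbing and lingering)** Let $s^2=G^2\sum_k\pi_k^2$ and $\varphi=\Phi(w,\theta)$. Then, for all $t\le T$,

$$
J(\varphi(t))-J(w)\le\tfrac12s^2S(\theta).\tag{15}
$$

For each $r>0$, the path spends time at most $C_r(1+S(\theta))$ at distance $r$ or more from $\mathcal C$, where $C_r$ does not depend on $T$. □

The classical theory assumes that noise can move the process in any direction near a critical point. This fails here even for full-rank noise, since a kink may be steeper than the noise is large. We replace that property by the following one. Its proof adapts the idea of asymptotic coupling [17] to a reweighting of the data.

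**Lemma 4. (Shadowing)** Let Assumption 5 hold. For every $S_0<\infty$ there are $C,d_0>0$, independent of $T$, with the following property. If $S(\theta)\le S_0$ and $w,z\in\mathcal W$ satisfy $d=\|w-z\|\le d_0$, then some control $\theta'$ satisfies

$$
\|\Phi(w,\theta')(t)-\Phi(z,\theta)(t)\|\le Cd\,e^{-\nu t/2},\qquad S(\theta')\le S(\theta)+Cd .
$$

If $\theta\equiv P$, then in addition $S(\theta')\le Cd^2$. □

The cost of moving from $w$ to $z$ is the quasi-potential

$$
V(w,z)=\lim_{r\downarrow0}\ \inf\{I_T(\varphi):T>0,\ \varphi(0)=w,\ \|\varphi(T)-z\|<r\},\tag{16}
$$

which is lower semicontinuous in $z$.

**Lemma 5. (Transition costs)** Let Assumptions 4 and 5 hold.

(a) $V$ satisfies the triangle inequality and vanishes on each $\mathcal C_i\times\mathcal C_i$. If $z\in\mathcal C$ and $\|w-z\|$ is small, then $V(w,z)\le C\|w-z\|^2$. Hence the costs $V_i(z)$ from $\mathcal C_i$ to $z$, and $V_{ij}$ from $\mathcal C_i$ to $\mathcal C_j$, are well defined.

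(b) If $\mathcal C_i$ is minimizing, then $V_i(z)>0$ for $z\notin\mathcal C_i$. Also, $V(w,z)=0$ for $z\in\mathcal C_i$ and all $w$ in a neighborhood of $\mathcal C_i$.

(c) If $\mathcal C_i$ is not minimizing, then $V_{ij}=0$ for some minimizing $\mathcal C_j$. □

For a nonempty set $\mathcal T\subset\{1,\dots,m\}$, a *forest rooted in $\mathcal T$* assigns one arrow $i\to j$ to each $i\notin\mathcal T$ and has no cycles. Following [7, Ch. 6], let $\Omega(\mathcal T)$ be the smallest total cost $\sum V_{ij}$ of such a forest. We can now state the two long-time results.

**Theorem 2. (Escape and global convergence times)** Let Assumptions 1–5 hold. Fix an agent $k$ and a sufficiently small $\rho>0$. For a nonempty set $\mathcal T$ of minimizing components, let $\boldsymbol\tau$ be the first $n$ at which $\boldsymbol w_{k,n}$ is within distance $\rho$ of one of them. The following hold in the limit (8).

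(a) Let $w_0$ belong to a minimizing component $\mathcal C_i$, and let $\mathcal T$ consist of all the other minimizing components. If $\min_{j\in\mathcal T}V_{ij}<\infty$, then

$$
\lim\frac\mu B\ln\mathbb E\boldsymbol\tau=\min_{j\in\mathcal T}V_{ij}.\tag{17}
$$

(b) If $\mathcal T\ne\{1,\dots,m\}$ and $\Omega(\mathcal T)<\infty$, then

$$
\lim\frac\mu B\ln\sup_{w_0\in\mathcal W}\mathbb E\boldsymbol\tau=\Omega(\mathcal T)-\min_{j\notin\mathcal T}\Omega(\mathcal T\cup\{j\}).\tag{18}
$$

□

When $\mathcal T$ consists of the global minimizers of $J$ in $\mathcal W$, formula (18) gives the worst-case time needed to find a most robust model.

**Theorem 3. (Long-run distribution)** Let Assumptions 1–5 hold, and suppose that $\Omega_\star=\min_i\Omega(\{i\})$ is finite. Define

$$
U(z)=\min_i\{\Omega(\{i\})+V_i(z)\}-\Omega_\star,\qquad \Pi_N(\mathcal Z)=\frac1N\sum_{n<N}\mathbb P(\boldsymbol w_{k,n}\in\mathcal Z).\tag{19}
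$$

In the limit (8), for every agent $k$, every closed $\mathcal Z\subset\mathcal W$ and every relatively open $\mathcal O\subset\mathcal W$,

$$
\limsup\frac\mu B\ln\limsup_{N\to\infty}\Pi_N(\mathcal Z)\le-\inf_{\mathcal Z}U,\qquad
\liminf\frac\mu B\ln\liminf_{N\to\infty}\Pi_N(\mathcal O)\ge-\inf_{\mathcal O}U.\tag{20}
$$

The function $U$ vanishes exactly on the components with $\Omega(\{i\})=\Omega_\star$, and all of these are minimizing. □

Each agent thus spends, on average, all but an exponentially small fraction of its time near a specified set of local minimizers. This set, the function $U$, and the exponents (17)–(18) are common to diffusion, consensus and centralized training. The theorems leave room for differences by factors $e^{o(B/\mu)}$, so they are compatible with the ordering of excess risks found in [6].

The number of agents, in contrast, does affect the leading order.

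**Corollary 1. (Effect of cooperation)** Suppose that all agents have the same loss, data law and perturbation set, and let $V^{(1)}$ be the quasi-potential of a single agent. Then

$$
\frac{V^{(1)}}{\max_k\pi_k}\le V\le K\,V^{(1)}.
$$

If $A$ is doubly stochastic, Theorems 1–3 hold with the hypotheses and costs of the single-agent problem and with $B$ replaced by $KB$. In this case $K$ may also vary along (8). □

## 4. Examples

**Robust logistic regression.** Consider the model used in [3], with bounded features, labels $y=\pm1$, perturbations $\|\delta\|\le\epsilon$, and an added ridge term:

$$
Q(w;x,y)=\ln(1+e^{-yx^{\sf T}w})+\tfrac\nu2\|w\|^2 .
$$

Assumptions 1–5 hold on any graph allowed by Assumption 1, with $R$ large and $\mathcal C=\{w^\star\}$. Theorem 3 gives the exponent $U(z)=V(w^\star,z)$ of steady-state deviations, with no condition on the covariance of the features. This includes the case $w^\star=0$, where all perturbations tie and

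$$
H(0,p)=\tfrac\epsilon2\|p\|+\sum_k\ln\mathbb E\,e^{\pi_k\boldsymbol y_k\boldsymbol x_k^{\sf T}p/2}.
$$

**Escape along a kink.** Let $w=(u,v)$, $\boldsymbol x_k=0$ and $|\delta|\le\epsilon$. Let the labels $\pm1$ be equally likely, and take

$$
Q(w;x,y)=\tfrac14(u^2-1)^2+yu+xv+\tfrac12v^2 .
$$

The critical points are $(\pm1,0)$ and $(0,0)$. Condition (7) holds through noise in $u$ and curvature in $v$. For $-1<u<0$, let $p(u)$ be the positive root of

$$
\sum_k\ln\cosh(\pi_kp)=p\,(u^3-u),
$$

and set $p(u)=0$ elsewhere. Since $H(w,(p(u),0))=0$, every path costs at least $\int p(u)\dot u\,dt$. On $-1<u<0$, equality holds for the path with $v=0$ and $\dot u=\partial_{p_1}H(w,(p(u),0))>0$. Lemma 4 handles the endpoints, and the descent from the origin is free.

The exponent (17) is therefore $\int_{-1}^0p(u)\,du$. Along this optimal path, the risk is non-differentiable and the worst-case perturbation is non-unique at every point.

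**Single-step attacks.** The condition $\eta\to0$ cannot be dropped. Take two agents with $x_1=x_2=0$, $y_1=1$, $y_2=-1$ and $|\delta|\le1$, and use the strongly convex loss

$$
Q(w;x,y)=\tfrac12\|w\|^2+(x-3y)v+yx^3u,\qquad w=(u,v).
$$

For equal weights $\pi_k$, the robust minimizer is the origin. The fast gradient method chooses $\delta=\operatorname{sign}(v)$, which gives the gradient $(u+y\delta,\ v+\delta-3y)$. In centralized training the terms $y\delta$ cancel, so $u_n\to0$.

Now run diffusion with self-weights $3/4$ and any $\mu<1$. Write $v_{1,n}=c_n+d_n$ and $v_{2,n}=c_n-d_n$. Then

$$
d_n\ge\tfrac12(1-\mu)d_{n-1}+\mu,\qquad |c_n|\le\max\{(1-\mu)|c_{n-1}|,\ \mu\}.
$$

The second bound holds because $\delta_1+\delta_2$ is zero or has the sign of $c_{n-1}$. Eventually $|c_n|\le\mu<d_n$, and from then on $\delta_k=y_k$. Hence $u_{k,n}\to-1$ for both agents. The two strategies remain a fixed distance apart for every small step-size.

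**Slow graphs.** The condition $\mu t_A\to0$ cannot be dropped either. Take $Q_{1,2}(w)=\frac12(w\mp1)^2$ and $a_{12}=a_{21}=\mu$, so that $\mu t_A=1/2$. The diffusion iterates converge to $\pm(1-2\mu)/(3-2\mu)$, whereas the centralized iterates converge to $0$.

## 5. Conclusion

We proved a large deviation principle for adversarial training over graphs that allows arbitrary ties among worst-case perturbations. Under Assumptions 1–5 and finite transition costs, it determines the escape times and the long-run distribution at the exponential scale $B/\mu$. In the regime (8), the graph matters at this scale only through its Perron vector. The analysis does not determine subexponential factors. It also does not cover unbounded data, or losses that are already nonsmooth before the attack, such as those of ReLU networks.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** By compactness, $w^{\sf T}\nabla_wQ_k\ge c>0$ on a shell $R-r\le\|w\|\le R$. Let $w\in\mathcal W$, let $g$ be an average of loss gradients at $w$, and let $\mu'\le\min\{r/G,2c/G^2\}$. On the shell,

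$$
\|w-\mu'g\|^2\le R^2-2\mu'c+\mu'^2G^2\le R^2 .
$$

For $\|w\|\le R-r$, the step is too short to leave $\mathcal W$. A diffusion iterate is a convex combination of such points with $\mu'=\mu$. A consensus iterate is a convex combination of previous iterates and one such point with $\mu'=\mu/a_{kk}$. Thus all iterates stay in $\mathcal W$.

Unrolling the diffusion recursion gives

$$
\boldsymbol w_{k,n}=w_0-\mu\sum_{j=1}^n\sum_\ell[A^{n-j+1}]_{\ell k}\,\boldsymbol g_{\ell,j}.
$$

For consensus the power is $n-j$, and for the centroid the coefficient is $\pi_\ell$. The disagreement bound follows from (5).

For a perturbation that satisfies (3a) at $w$, and for any $z\in\mathcal W'$, smoothness gives

$$
\begin{aligned}
\nabla_wQ_k(w;x+\delta,y)^{\sf T}(z-w)&\le Q_k(z;x+\delta,y)-Q_k(w;x+\delta,y)+\tfrac L2\|z-w\|^2\\
&\le f_k(z;\xi_k)-f_k(w;\xi_k)+\tfrac L2\|z-w\|^2+\eta .
\end{aligned}
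$$

Apply this at $w=\boldsymbol w_{k,n-1}$. For $t\in((n-1)\mu,n\mu)$, this point is within $\mu G(1+t_A)$ of $\boldsymbol X(t)$. Replacing it by $\boldsymbol X(t)$ everywhere except inside the gradient adds an error of at most $C\mu(1+t_A)$. Averaging over $b$ and $k$, and using $\dot{\boldsymbol X}=-\sum_k\pi_k\boldsymbol g_{k,n}$, gives (9). ∎

**Lemma 2.** Let $G$-Lipschitz paths $\varphi_j$ in $\mathcal W$ satisfy (9) with controls $\theta^j\to\theta$, errors $e_j\to0$, and starting points tending to $w$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges uniformly to some $\varphi$.

Integrate (9) over an interval $[t_1,t_2]$. The function

$$
(t,\xi)\mapsto1_{[t_1,t_2]}(t)\,\big(F(z;\xi)-F(\varphi(t);\xi)\big)
$$

is bounded, and it is continuous outside a null set of $dt\,\theta_t(d\xi)$. Also, $F(\varphi_j(t);\xi)\to F(\varphi(t);\xi)$ uniformly. The integrated inequality therefore passes to the limit with $e=0$. Differentiate it at Lebesgue points for a countable dense set of $z$, and extend to all $z$ by continuity. By (6), $\varphi$ solves (10).

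For two solutions $\varphi$ and $\psi$, adding their inequalities (6) gives $\frac d{dt}\|\varphi-\psi\|^2\le2L\|\varphi-\psi\|^2$. The solution is thus unique, and the whole sequence $\varphi_j$ converges to it.

For existence, let $\theta^j$ be the average of $\theta$ over consecutive intervals of length $T/j$, so that $\theta^j\to\theta$. Take Euler steps along the $\theta^j$-average of $-\sum_k\pi_k\nabla_wQ_k$, evaluated at measurably chosen exact maximizers. As in Lemma 1, these polygons stay in $\mathcal W$ for large $j$ and satisfy (9) with $e_j\to0$. Their limit solves (10).

Taking $e_j=0$ in the convergence statement proves that $\Phi$ is continuous. Finally, if no function $\omega_T$ existed, compactness would produce a convergent sequence of starting points and controls that contradicts the same statement. ∎

## Appendix B. Proof of Theorem 1

**Step 1: the data.** We need a path version of Sanov's theorem (compare [18]) for arbitrary $B$. Let $\psi$ be continuous on $[0,T]\times\Xi$, and put

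$$
\psi_n(\xi)=\frac1\mu\int_{[(n-1)\mu,\,n\mu]\cap[0,T]}\psi(t,\xi)\,dt .
$$

By independence of the samples,

$$
\frac1\beta\ln\mathbb E\exp\Big(\beta\int_0^T\boldsymbol\Theta_t[\psi(t,\cdot)]\,dt\Big)=\mu\sum_n\ln P[e^{\psi_n}]\ \longrightarrow\ \Lambda(\psi)=\int_0^T\ln P[e^{\psi(t,\cdot)}]\,dt .
$$

We use [19, Cor. 4.6.14]: an exponentially tight family in a locally convex Hausdorff space, whose limiting log-moment generating function $\Lambda$ is finite and Gateaux differentiable, satisfies the large deviation principle with rate $\Lambda^*$. These hypotheses hold here, because $\psi$ is bounded and the controls form a compact set.

On controls, $\Lambda^*=S$. Indeed, the Gibbs inequality $\theta_t[\psi]-\ln P[e^\psi]\le\mathrm{KL}(\theta_t\|P)$ gives $\Lambda^*\le S$. Conversely, Jensen's inequality gives $\Lambda(\psi)\le T\ln\big(\frac1T\int_0^TP[e^\psi]\,dt\big)$. The Donsker–Varadhan formula on $[0,T]\times\Xi$ then gives $\Lambda^*\ge S$.

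**Step 2: the trajectory.** We prove bounds that also hold after any finite stopping time. Restart $\boldsymbol X$ and $\boldsymbol\Theta$ at such a time. The restarted $\boldsymbol\Theta$ is independent of the past and has its original law. By Lemmas 1 and 2,

$$
\|\boldsymbol X-\Phi(\boldsymbol X(0),\boldsymbol\Theta)\|_\infty\le\omega_T(e)\to0
$$

for every realization.

Let $\mathcal E$ be a closed set of paths. Let $\mathcal A_a$ be the compact set of controls $\theta$ for which $\Phi(w,\theta)$ is within $a$ of $\mathcal E$ for some $w\in\mathcal W$. Eventually, $\boldsymbol X\in\mathcal E$ implies $\boldsymbol\Theta\in\mathcal A_a$. By compactness and lower semicontinuity, $\inf_{\mathcal A_a}S\uparrow\inf_{\mathcal A_0}S$ as $a\downarrow0$. Taking (14) as the definition of $I_T$ for now, we obtain

$$
\limsup\frac1\beta\ln\operatorname{ess\,sup}\mathbb P(\boldsymbol X\in\mathcal E\mid\text{past})\le-\inf_{\mathcal E}I_T.\tag{21}
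$$

For the lower bound, fix $a,\zeta>0$. Since $\Phi$ is uniformly continuous, we can cover the controls by finitely many open sets on each of which $\Phi(w,\cdot)$ varies by less than $a/2$, for every $w$. Apply the lower bound of Step 1 to each of these sets. Eventually, simultaneously for all controls $\theta$,

$$
\mathbb P\big(\|\boldsymbol X-\Phi(\boldsymbol X(0),\theta)\|_\infty<a\mid\text{past}\big)\ge e^{-\beta(S(\theta)+\zeta)}.\tag{22}
$$

Bounds (21) and (22) imply (13). They also apply to each agent, whose path is within $\mu Gt_A$ of $\boldsymbol X$.

**Step 3: the rate.** Define

$$
\mathcal L(w,v)=\min\{\mathrm{KL}(\theta\|P):-v\in\partial J^\theta(w)\}.
$$

The constraint (6) is compact in $(w,v,\theta)$ and convex in $(v,\theta)$. Hence $\mathcal L$ is lower semicontinuous, and it is proper and convex in $v$.

Where $\mathcal L$ is finite, strict convexity of relative entropy makes the minimizer unique. This minimizer has a Borel graph, so it is a Borel function of $(w,v)$. Minimizing separately at each time shows that the right side of (14) equals $\int_0^T\mathcal L(\varphi,\dot\varphi)\,dt$.

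By the Gibbs variational formula, independence across agents, and (2),

$$
\sup_v\{p^{\sf T}v-\mathcal L(w,v)\}=\sup_\theta\{\theta[F'(w;-p;\cdot)]-\mathrm{KL}(\theta\|P)\}=\ln P\big[e^{F'(w;-p;\cdot)}\big]=H(w,p).
$$

Convex duality now identifies (14) with (12). ∎

## Appendix C. Proofs of Lemmas 3–5

Throughout this appendix, $\ell_t=\mathrm{KL}(\theta_t\|P)$.

**Lemma 3.** Fix a time at which (10) holds and $J\circ\varphi$ is differentiable, and put $u=F'(\varphi;-\dot\varphi;\cdot)$. Differentiating from the left gives $\frac d{dt}J(\varphi)=-P[u]$. The inclusion (10) gives $\theta_t[u]\ge\|\dot\varphi\|^2$.

Under $P$, the variable $u$ is a sum of independent terms bounded by $\pi_kG\|\dot\varphi\|$. Hoeffding's lemma and the Gibbs inequality yield $\theta_t[u]-P[u]\le s\|\dot\varphi\|\sqrt{2\ell_t}$. Therefore

$$
\frac d{dt}J(\varphi)\le-\|\dot\varphi\|^2+s\|\dot\varphi\|\sqrt{2\ell_t}\le\min\big\{\tfrac12s^2\ell_t,\ s^2\ell_t-\tfrac12\|\dot\varphi\|^2\big\}.
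$$

The first bound proves (15). The second gives $\int\|\dot\varphi\|^2dt\le C(1+S(\theta))$.

By compactness of the set (6), there is $c_r>0$ such that $\|g\|^2+\mathrm{KL}(\theta\|P)\ge c_r$ whenever $g\in\partial J^\theta(w)$ and $\operatorname{dist}(w,\mathcal C)\ge r$. Integrating this inequality along the path bounds the time spent away from $\mathcal C$. ∎

**Lemma 4.** Let $\varphi=\Phi(z,\theta)$. We pull a second path $\psi$ toward $\varphi$ by giving more weight to samples whose loss is lower at $\varphi$. Set

$$
u_t=F(\varphi(t);\cdot)-F(\psi(t);\cdot),\qquad q_t=\frac{e^{-\alpha u_t}}{\theta_t[e^{-\alpha u_t}]},\qquad\theta_t'=q_t\,\theta_t .
$$

The map $\psi\mapsto\Phi(w,\theta')$ is a continuous self-map of the compact convex set of $G$-Lipschitz paths in $\mathcal W$. By Schauder's theorem, it has a fixed point $\psi$.

*Distance.* Put $v=\psi-\varphi$ and $D=\|v\|$, and suppress the time index. By (6), the functions

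$$
a=u-F'(\psi;-v;\cdot)+\tfrac L2D^2,\qquad b=-u-F'(\varphi;v;\cdot)+\tfrac L2D^2
$$

are nonnegative. Their sum is $\kappa(\psi,\varphi;\cdot)+LD^2$. The inclusions for $\psi$ and $\varphi$ give

$$
\frac d{dt}\tfrac12D^2\le\theta'[F'(\psi;-v;\cdot)]+\theta[F'(\varphi;v;\cdot)]=\theta'[u]-\theta[u]-\theta'[a]-\theta[b]+LD^2 .
$$

For $0\le\gamma\le\alpha$, consider the probability measure proportional to $e^{-\gamma u}\theta$. Since $|u|\le GD$, its density with respect to $\theta$ is at least $\lambda=e^{-2\alpha GD}$. The variance of $u$ under it is thus at least $\lambda\operatorname{Var}_\theta u$. The derivative in $\gamma$ of the mean of $u$ is minus this variance, so

$$
\theta'[u]-\theta[u]\le-\alpha\lambda\operatorname{Var}_\theta u .
$$

Let $\bar\kappa=\min\{\kappa,\alpha D^2\}$. Nonnegativity of $a$ and $b$ gives $\theta'[a]+\theta[b]\ge\lambda(\theta[\bar\kappa]+LD^2)$. Since $1-\lambda\le CD$, we obtain

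$$
\frac d{dt}\tfrac12D^2\le-\theta[\bar\kappa]-\alpha\operatorname{Var}_\theta u+CD^3.\tag{23}
$$

The right side is always at most $LD^2+CD^3$. Moreover, $|\bar\kappa|$ and $u^2$ are at most $CD^2$. By Pinsker's inequality, replacing $\theta$ by $P$ in (23) changes the right side by at most

$$
C\sqrt{\ell_t}\,D^2\le(\nu/4+C\ell_t)D^2 .
$$

Assumption 5 therefore provides $d_1\in(0,r_0]$ such that, as long as $D\le d_1$,

$$
\frac d{dt}D^2\le\Big(-\nu+C\ell_t+C\,1\{\operatorname{dist}(\varphi(t),\mathcal C)>r_0\}\Big)D^2 .
$$

By Lemma 3, the last two coefficients have total integral at most $C(1+S_0)$. Gronwall's inequality gives $D(t)\le Cd\,e^{-\nu t/2}$. If $d_0$ is small enough, $D$ never reaches $d_1$, so this bound holds on all of $[0,T]$.

*Cost.* Let $h=d\theta_t/dP$. We have $|q_t-1|\le CD$ and $P[h|\ln h|]\le\ell_t+1$. Also, $\theta_t[q_t\ln q_t]\le\theta_t[(q_t-1)^2]$. Hence

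$$
\mathrm{KL}(\theta_t'\|P)=\ell_t+\theta_t[q_t\ln q_t]+P[(q_t-1)h\ln h]\le\ell_t+CD^2+CD(\ell_t+1).
$$

The last term is absent when $\theta_t=P$. Integrating, and using the exponential decay of $D$, proves both cost bounds. ∎

**Lemma 5.** (a) To go from $w$ to $z'$ through $z$, first follow a nearly optimal path that ends within $r$ of $z$. Then use Lemma 4 to shadow a nearly optimal path from $z$ toward $z'$. The additional cost and endpoint error are $O(r)$. Letting $r\downarrow0$ proves the triangle inequality.

If $z$ is critical, then $\Phi(z,P)$ is constant. Shadowing it over longer and longer horizons gives $V(w,z)\le C\|w-z\|^2$. Cutting a Lipschitz curve in $\mathcal C_i$ into $N$ pieces bounds the cost between its endpoints by $C/N$, so that cost is zero.

We record three facts for the remaining parts. First, (6) gives $|J(w)-J(z)|\le\frac L2\|w-z\|^2$ for critical $w$ and $z$, and the same subdivision shows that $J$ is constant on each component. Second, Assumption 3 places $\mathcal C$ in the interior of $\mathcal W$. Third, by Lemma 3, $J$ is nonincreasing along the zero-cost path $\Phi(w,P)$, and this path has an accumulation point in $\mathcal C$ as $t\to\infty$.

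(b) On a small neighborhood of $\mathcal C_i$ we have $J\ge J(\mathcal C_i)$. Equality holds only on $\mathcal C_i$, because any point of equality is a local minimizer and hence critical. For each small $r$, the minimum of $J$ at distance exactly $r$ from $\mathcal C_i$ thus exceeds $J(\mathcal C_i)$. By (15), $V_i>0$ outside $\mathcal C_i$. A zero-cost path that starts close enough to $\mathcal C_i$ cannot reach distance $r$, so it accumulates on $\mathcal C_i$.

(c) Choose $w\in\mathcal C_i$ and $w_n\to w$ with $J(w_n)<J(w)$. Each path $\Phi(w_n,P)$ accumulates on a component of lower risk. Along a subsequence, this is the same component $\mathcal C_j$. Lemma 4 gives $V_{ij}\le C\|w_n-w\|^2\to0$. If $\mathcal C_j$ is not minimizing, repeat the argument. The risk decreases each time, so the process ends at a minimizing component. ∎

## Appendix D. Proofs of Theorems 2 and 3 and Corollary 1

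We divide a run into cycles. Let $\mathcal N_i$ be the closed $r$-neighborhood of $\mathcal C_i$, with $r$ small enough that these sets are disjoint. Let $\boldsymbol\sigma_0$ be the first $n$ with $\boldsymbol w_{c,n}\in\bigcup_i\mathcal N_i$. Let $\boldsymbol\sigma_{l+1}$ be the first such $n\ge\boldsymbol\sigma_l+\lceil T/\mu\rceil$. Cycle $l$ has *label* $i$ if $\boldsymbol w_{c,\boldsymbol\sigma_l}\in\mathcal N_i$.

**Lemma 6. (Cycle estimates)** Fix $S_0\ge1$, $\zeta>0$, a point $z\in\mathcal W$ and a radius $a>0$. Fix also finitely many closed sets $\mathcal Z\subset\mathcal W$, including all the components. For sufficiently small $r$, and then sufficiently large $T$, the following hold eventually along (8), conditionally on the past at the start of any cycle with label $i$.

(a) The mean length of the cycle is at most $C/\mu$. Also, $\mathbb E\boldsymbol\sigma_0\le C/\mu$.

(b) The mean number of $n\in[\boldsymbol\sigma_l,\boldsymbol\sigma_{l+1}]$ with $\operatorname{dist}(\boldsymbol w_{c,n},\mathcal Z)\le r$ is at most $\exp\big(-\beta(\min\{\inf_{\mathcal Z}V_i,S_0\}-\zeta)\big)$.

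(c) If $V_{ij}\le S_0$, the next label is $j$ with probability at least $e^{-\beta(V_{ij}+\zeta)}$. If $V_i(z)\le S_0$, the centroid comes within $a$ of $z$ during the next $\lceil T/\mu\rceil$ iterations with probability at least $e^{-\beta(V_i(z)+\zeta)}$. □

*Proof.* (a) By Lemma 3, there is $T_1$ such that remaining at distance at least $r/2$ from $\mathcal C$ for time $T_1$ costs more than $S_0+1$. Repeated use of (21) shows that the cycle is longer than $\lceil T/\mu\rceil+j\lceil T_1/\mu\rceil$ with probability at most $e^{-j\beta S_0}$. The same argument applies to $\boldsymbol\sigma_0$.

(b) Consider a path of cost at most $S_0$ that starts in $\mathcal N_i$ and comes within $r$ of $\mathcal Z$. By Lemma 4, some path from $\mathcal C_i$ comes within $Cr$ of $\mathcal Z$ at an extra cost of at most $Cr$. The constant does not depend on the horizon. For small $r$, lower semicontinuity of $V_i$ shows that the original path costs at least $\min\{\inf_{\mathcal Z}V_i,S_0\}-\zeta/2$.

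Apply (21) with horizon $T+T_1+1$ to bound the contribution of the first $\lceil T/\mu\rceil+\lceil T_1/\mu\rceil$ iterations. By the tail bound in (a), later iterations contribute at most $(C/\mu)e^{-\beta S_0}$. The factors $C/\mu$ are absorbed because $\beta^{-1}\ln(1/\mu)\to0$.

(c) Let $z'$ be either $z$ or a fixed point of $\mathcal C_j$. By Lemma 5(a), $V(w,z')\le V_i(z')+Cr^2$ for all $w\in\mathcal N_i$. Choose $r$ with $Cr^2<\zeta/4$.

For any $r'>0$, each $w\in\mathcal N_i$ then has a control of cost less than $V_i(z')+\zeta/2$ whose path ends at distance less than $r'$ from $z'$. By continuity of $\Phi$, the same control works near $w$. Finitely many controls therefore serve all of $\mathcal N_i$, and we take $T$ larger than their durations.

For the claim about $z$, take $r'<a/2$ and apply (22). For the claim about $j$, extend each path to time $T+1$ by shadowing the constant path at $z'$. For small $r'$, the extension stays within $r/2$ of $z'$ and costs less than $\zeta/4$. Apply (22) again. ∎

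We also use the matrix-forest theorem [20], [7, Ch. 6]. For a finite stochastic matrix $p$, let $Z(\mathcal R)$ be the sum, over forests rooted in $\mathcal R$, of the products of the arrow probabilities. The theorem states that $Z(\mathcal R)$ is the principal minor of $I-p$ on the complement of $\mathcal R$. Moreover, if $\sum_jZ(\{j\})>0$, the stationary distribution of $p$ is unique and proportional to $(Z(\{j\}))_j$.

The labels need not form a Markov chain. We therefore apply this theorem to matrices built from expected transition counts.

**Theorem 2.** Let $\mathcal Z$ be the closed $\rho$-neighborhood of the target components. For small $\rho$, it meets no other component, and Lemma 5(b) gives

$$
\inf_{\mathcal Z}V_i=\min_{j\in\mathcal T}V_{ij}=:V_{i\dagger}.
$$

Suppose that $\Omega(\mathcal T)<\infty$, and apply Lemma 6 with $S_0>\Omega(\mathcal T)$ and $r<\rho/2$. Give cycle $l$ the absorbing label $\dagger$ if $\boldsymbol\tau\le\boldsymbol\sigma_l$. Eventually every agent is within $r$ of the centroid, so labels in $\mathcal T$ no longer occur.

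For $i\notin\mathcal T$, let $p_{ij}$ be the conditional probability of the next label. Lemma 6 gives

$$
p_{ij}\le e^{-\beta(\min\{V_{ij},S_0\}-\zeta)},\qquad p_{ij}+p_{i\dagger}\ge e^{-\beta(V_{ij}+\zeta)}\ \text{ if }V_{ij}\le S_0,\tag{24}
$$

including the case $j=\dagger$. Following an optimal forest shows that absorption within $m$ cycles has conditional probability bounded away from zero, for each fixed algorithm. The expected number $n_i$ of cycles with label $i$ is thus finite.

Let $n_i\hat p_{ij}$ be the expected number of transitions from $i$ to $j$. If $n_i=0$, take row $i$ of $\hat p$ from the first cycle of a run started in $\mathcal C_i$. Each row of $\hat p$ is an average of rows that satisfy (24), so it also satisfies (24).

For $\mathcal R=\emptyset$ or $\mathcal R=\{j\}$, the forest sums of $\hat p$ satisfy

$$
\Big|\frac1\beta\ln Z(\{\dagger\}\cup\mathcal R)+\Omega(\mathcal T\cup\mathcal R)\Big|\le m\zeta+o(1).\tag{25}
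$$

The upper bound on $Z$ follows directly from (24). For the lower bound, take an optimal forest and redirect each arrow $i\to j'$ to $\dagger$ whenever $\hat p_{i\dagger}>\hat p_{ij'}$. The result is still a forest, and each arrow has at least half the lower bound in (24).

On the non-absorbing labels, the counts satisfy $n=\lambda+n\hat p$, where $\lambda$ is the law of the first label restricted to them. Hence $n=\lambda(I-\hat p)^{-1}$. Each entry of this Green matrix is at most the diagonal entry in its column. By Cramer's rule,

$$
n_j\le\frac{Z(\{\dagger,j\})}{Z(\{\dagger\})},
$$

with equality when $w_0\in\mathcal C_j$. Lemma 6(a) also gives

$$
\max_jn_j\le\mathbb E\boldsymbol\tau\le\frac C\mu\Big(1+\sum_jn_j\Big).
$$

Combining these bounds with (25) and letting $\zeta\downarrow0$ proves (b). It also shows that the exponent (18) is attained from any component $j$ that minimizes $\Omega(\mathcal T\cup\{j\})$.

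In the setting of (a), Lemma 5(c) gives $\Omega(\mathcal T\cup\{i\})=0$. Adding one arrow from $i$ to this zero-cost forest gives $\Omega(\mathcal T)\le\min_{j\in\mathcal T}V_{ij}$. Every forest rooted in $\mathcal T$ contains a chain from $i$ to $\mathcal T$, so the triangle inequality gives the reverse bound. This proves (17). ∎

**Theorem 3.** Apply Lemma 6 with $S_0>\Omega_\star$, the given closed set $\mathcal Z$, and a point $z\in\mathcal O$ whose $2a$-neighborhood in $\mathcal W$ lies in $\mathcal O$. Fix an algorithm far enough along (8), and consider the cycles that start before time $N$.

Every sequence $N\to\infty$ has a subsequence along which the expected numbers of labels $i$ and of transitions $i\to j$, divided by $N$, converge. Denote the limits by $n_i$ and $n_i\hat p_{ij}$, and fill rows with $n_i=0$ as before. The numbers of entrances to and exits from a label differ by at most one, so $n\hat p=n$. Lemma 6(a) gives $\mu/C\le\sum_in_i\le1$.

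By Lemma 6(b)–(c),

$$
\hat p_{ij}\le e^{-\beta(\min\{V_{ij},S_0\}-\zeta)},\qquad \hat p_{ij}\ge e^{-\beta(V_{ij}+\zeta)}\ \text{ if }V_{ij}\le S_0 .
$$

Since $\Omega_\star<S_0$, some $Z(\{j\})$ is positive. The matrix-forest theorem then yields

$$
\frac1\beta\ln n_i\le-\min\{\Omega(\{i\}),S_0\}+\Omega_\star+2m\zeta+o(1).
$$

Whenever $\Omega(\{i\})\le S_0$, it also yields

$$
\frac1\beta\ln n_i\ge-\Omega(\{i\})+\Omega_\star-2m\zeta-o(1).
$$

These estimates are uniform over the subsequences.

Eventually every agent is within $\min\{r,a\}$ of the centroid. Summing Lemma 6(b)–(c) over the cycles gives, along the subsequence,

$$
\limsup_N\Pi_N(\mathcal Z)\le\sum_in_i\,e^{-\beta(\min\{\inf_{\mathcal Z}V_i,S_0\}-\zeta)},\qquad
\liminf_N\Pi_N(\mathcal O)\ge n_i\,e^{-\beta(V_i(z)+\zeta)},
$$

where the second bound requires $V_i(z)\le S_0$. The initial segment and the last incomplete cycle make no contribution as $N\to\infty$. Letting $\zeta\downarrow0$ and $S_0\uparrow\infty$, and optimizing over $i$ and $z$, proves (20).

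It remains to identify the zeros of $U$. Suppose that $\Omega(\{i\})=\Omega_\star$ and that $\mathcal C_i$ is not minimizing. By Lemma 5(c), choose a minimizing $\mathcal C_j$ with $V_{ij}=0$. In an optimal forest rooted at $i$, delete the arrow leaving $j$ and add the arrow $i\to j$. The deleted arrow has positive cost by Lemma 5(b). This produces a forest rooted at $j$ of cost less than $\Omega_\star$, which is a contradiction. Lemma 5(b) now gives the stated zero set. ∎

**Corollary 1.** Let $h(w,p)$ be the function (11) for a single agent, and let $\bar\pi=\max_k\pi_k$. Since $h(w,\cdot)$ is convex and vanishes at zero,

$$
K\,h(w,p/K)\le H(w,p)=\sum_kh(w,\pi_kp)\le h(w,\bar\pi p)/\bar\pi .
$$

Taking convex conjugates proves the bounds on $V$.

If $A$ is doubly stochastic, then $\pi_k=1/K$. Inequality (9) then holds for the single-agent reweighted risk, with $\boldsymbol\Theta_t$ the empirical distribution of all $KB$ samples of an iteration. Its constants do not depend on $K$. The subsequent proofs use the algorithm only through Lemma 1 and the independence of the samples, so they apply with $\beta=KB/\mu$. ∎

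## References

[1] C. Szegedy et al., "Intriguing properties of neural networks," *ICLR*, 2014.

[2] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu, "Towards deep learning models resistant to adversarial attacks," *ICLR*, 2018.

[3] Y. Cao, E. Rizk, S. Vlaski, and A. H. Sayed, "Multi-agent adversarial training using diffusion learning," *ICASSP*, 2023.

[4] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Foundations and Trends in Machine Learning*, 2014.

[5] Y. Cao, E. Rizk, S. Vlaski, and A. H. Sayed, "Decentralized adversarial training over graphs," arXiv:2303.13326.

[6] Y. Cao, K. Yuan, and A. H. Sayed, "On the escaping efficiency of distributed adversarial training algorithms," arXiv:2509.11337.

[7] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed., Springer, 2012.

[8] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," *ICML*, 2024.

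[9] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, "The global convergence time of stochastic gradient descent in non-convex landscapes: Sharp estimates via large deviations," *ICML*, 2025.

[10] V. Matta, P. Braca, S. Marano, and A. H. Sayed, "Distributed detection over adaptive networks: Refined asymptotics and the role of connectivity," *IEEE Trans. Signal and Information Processing over Networks*, 2016.

[11] P. Bianchi, W. Hachem, and S. Schechtman, "Convergence of constant step stochastic gradient descent for non-smooth non-convex functions," *Set-Valued and Variational Analysis*, 2022.

[12] B. P. G. van Parys, "A stochastic subgradient method with optimal failure exponent," arXiv:2609.37425.

[13] P. Dupuis, R. S. Ellis, and A. Weiss, "Large deviations for Markov processes with discontinuous statistics, I: General upper bounds," *Annals of Probability*, 1991.

[14] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.

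[15] J. Ren, S. Xu, and X. Zhang, "Large deviations for multivalued stochastic differential equations," *Journal of Theoretical Probability*, 2010.

[16] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[17] M. Hairer, "Exponential mixing properties of stochastic PDEs through asymptotic coupling," *Probability Theory and Related Fields*, 2002.

[18] A. Dembo and T. Zajic, "Large deviations: From empirical mean and measure to partial sums process," *Stochastic Processes and their Applications*, 1995.

[19] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[20] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM Journal on Algebraic and Discrete Methods*, 1982.
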